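# Product bases compute the slice rank of complex tensor powers up to a constant factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakabe, Doğan and Walter proved that the asymptotic slice rank of a complex tensor equals the asymptotic vertex cover number of its support in a suitable basis. This compares two exponential growth rates. We ask how much is lost before $n$-th roots are taken, and show that only a constant factor is lost. We then determine the order of growth.

For every nonzero complex tensor $t$ of order $d\ge2$, with constants that may depend on $t$, we prove the following.

- There is one basis for $t$ whose powers give slice decompositions of all Kronecker powers $t^{\otimes n}$ that are *optimal up to a constant factor*.
- The slice rank of $t^{\otimes n}$ has *exact order* $\widetilde{\mathrm{SR}}(t)^n n^{-\kappa}$ times a finite product of powers of iterated logarithms. Either $\kappa=0$ or $\frac12\le\kappa\le\frac{d-1}2$. For $d=3$ there are no logarithms.

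We also give a $5\times5\times5$ tensor for which $\kappa$ is irrational, and show that every iterated logarithm occurs in sufficiently high order.

## 1 Introduction

The rank of a matrix is the least number of rows and columns that cover its nonzero entries, provided that we may first change bases. Bases that diagonalize the matrix are optimal, and their products remain optimal for every Kronecker power.

The first fact extends to a tensor $t\in V_1\otimes\dots\otimes V_d$. Its *slice rank* $\mathrm{SR}(t)$ is the least value of $\sum_i\dim U_i$ over subspaces $U_i\subseteq V_i$ with
$$t\in\sum_i V_1\otimes\dots\otimes U_i\otimes\dots\otimes V_d .$$
Let $\mathcal H_t$ be the $d$-partite hypergraph of nonzero entries, $\tau$ the vertex cover number, and $\mathrm{GL}=\prod_i\mathrm{GL}(V_i)$. Then $\mathrm{SR}(t)=\min_{g\in\mathrm{GL}}\tau(\mathcal H_{g\cdot t})$. In particular,
$$\mathrm{SR}(t^{\otimes n})\le\tau(\mathcal H_{g\cdot t}^{\times n})\qquad(g\in\mathrm{GL}),\tag{1.1}$$
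where $\mathcal H^{\times n}$ is the Kronecker power of a hypergraph. This is the usual way of bounding the slice rank of a power [ST16]. It uses product bases only, whereas an optimal slice decomposition may mix the $n$ copies arbitrarily.

### 1.1 Product bases are optimal up to a constant

Write $\widetilde{\mathrm{SR}}(t)=\lim_n\mathrm{SR}(t^{\otimes n})^{1/n}$. Sakabe, Doğan and Walter derived from their minimax formula that, over $\mathbb C$ and for the best $g$, the two sides of (1.1) have the same exponential rate [SDW26, Cor. 1.2]. This leaves room for bases that mix the copies to save an unbounded factor, such as a power of $n$. Our first result rules this out.

**Theorem 1.1.** *For every nonzero complex tensor $t$ of order $d\ge2$ there are $g\in\mathrm{GL}$ and $C=C(t)$ such that, for all $n\geq1$,*
$$\mathrm{SR}(t^{\otimes n})\le\tau(\mathcal H_{g\cdot t}^{\times n})\le C\cdot\mathrm{SR}(t^{\otimes n}).$$

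### 1.2 The order of growth

Let $\log^{(r)}$ be the $r$-fold iterated logarithm. The symbol $\asymp$ means equality up to constant factors for large $n$.

**Theorem 1.2.** *For every nonzero complex tensor $t$ of order $d\ge2$ there are real numbers $\kappa,\beta_1,\dots,\beta_d\ge0$ with*
$$\mathrm{SR}(t^{\otimes n})\asymp\widetilde{\mathrm{SR}}(t)^n\,n^{-\kappa}\prod_{r=1}^d(\log^{(r)}n)^{\beta_r}.$$
*Either all these exponents vanish and $\widetilde{\mathrm{SR}}(t)$ is a flattening rank of $t$, or $\frac12\le\kappa\le\frac{d-1}2$. If $d=3$, all $\beta_r$ vanish.*

Section 3 gives a formula $\kappa=\frac12\max_\theta\sum_i\theta_ik_i$. Here $\theta$ ranges over the Lagrange multipliers of an entropy maximization problem, and $k_i$ counts the independent constraints of that problem that can be checked on leg $i$ alone. The $\beta_r$ come from a recursion of at most $d$ steps. Both real exponents and iterated logarithms are needed.

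**Theorem 1.3.**

*(a) There is a tensor in $\mathbb C^5\otimes\mathbb C^5\otimes\mathbb C^5$ with entries $0$ and $1$ whose exponent $\kappa=0.8739\ldots$ is irrational.*

*(b) For each $r\ge1$ there is a complex tensor of order $2r+3$ with $\mathrm{SR}(t^{\otimes n})\asymp(4\sqrt2)^n\,n^{-1}\log^{(r)}n$.*

### 1.3 Earlier work and proof method

Sawin and Tao found the exponential rate of $\tau(\mathcal H^{\times n})$ and proved equality in (1.1) for antichain supports [ST16]. Christandl, Vrana and Zuiddam found the exponential rate of the slice rank for all complex tensors [CVZ23]. Alman, Li and Pratt interpret the result of [SDW26] as a form of parallel repetition [ALP26]. On polynomial factors, Jiang improved the cap set upper bound by a factor $\sqrt n$ [Jia21]. We know of no earlier determination of the power of $n$ for general tensors.

Yan and Gan determined the exponential rate of approximate slice rank [YG26]. For a different quantity, the loss in a local-contraction bound on an entanglement functional, they also computed a logarithmic correction under a rank-one covariance assumption. Their coefficient involves the weight of the legs that can recover a surprisal locally, and our $k_i$ play a similar role. Prefactors with exponents depending on a multiplier also occur in channel coding [AW14].

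Our proof has a classical and a quantum part. The classical part constructs a vertex cover of $\mathcal H^{\times n}$ and a distribution on types certifying that it is optimal up to a constant. The quantum part writes $t=t_0+v$, where $t_0$ has optimal marginals and $v$ is orthogonal to the orbit of $t_0$, as in the slice theorems of geometric invariant theory. We then show that suitable type components of $t^{\otimes n}$ have nearly flat marginals and exponentially decaying cross terms. This turns the classical certificate into a lower bound valid in all bases.

### 1.4 Outlook

The quantum part uses Hermitian geometry, and we do not know whether Theorem 1.1 holds in positive characteristic. We also leave open how $C$ depends on $t$.

### 1.5 Organization of the paper

Section 2 collects standard tools. Section 3 treats hypergraphs, and Section 4 constructs the basis. Section 5 proves Theorems 1.1 and 1.2, and Section 6 proves Theorem 1.3.

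## 2 Preliminaries

Logarithms are natural and $n$ is large. The symbols $\lesssim$ and $O(\cdot)$ hide constants independent of $n$, and $c>0$ is a constant that may change between occurrences. Matrices carry the Frobenius norm. For vectors $q,\alpha$ we write $q^\alpha=\prod_xq_x^{\alpha_x}$.

### 2.1 Marginals and slice rank

Fix inner products on the $V_i$. Let $\psi_{(i)}$ be the flattening of a tensor $\psi$ with rows indexed by leg $i$. The marginals of a unit tensor are $\rho_i(\psi)=\psi_{(i)}\psi_{(i)}^\dagger$. The *entanglement polytope* $\Delta(t)$ consists of the tuples of marginal spectra of unit tensors in $\overline{\mathrm{GL}\cdot t}$. With $H$ the Shannon entropy, [CVZ23] gives
$$\log\widetilde{\mathrm{SR}}(t)=\max_{q\in\Delta(t)}\min_iH(q_i).\tag{2.1}$$

By [SDW26, Thm. 1.3], there is a basis in which every distribution on the support of $t$ has a marginal of entropy at most (2.1). The words of at most this empirical entropy therefore cover the support of $t^{\otimes n}$. Hence
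$$\mathrm{SR}(t^{\otimes n})\le n^{O(1)}\,\widetilde{\mathrm{SR}}(t)^n.\tag{2.2}$$

The next lemma is a variant of Derksen's bound through the operator norms of marginals [Der22].

**Lemma 2.1.** *If a unit tensor $\Phi$ is a limit of restrictions of $T$, then $\mathrm{SR}(T)\ge d^{-1}\min_i\|\rho_i(\Phi)\|^{-2}$.*

*Proof.* By continuity, assume $\Phi$ is a restriction of $T$. Let $P_i$ be the orthogonal projections onto the subspaces of an optimal slice decomposition of $\Phi$. Since $\bigotimes_i(1-P_i)\Phi=0$,
$$1\le\sum_i\operatorname{tr}P_i\rho_i(\Phi)\le\sum_i\sqrt{\operatorname{rk}P_i}\,\|\rho_i(\Phi)\|\le\sqrt{d\,\mathrm{SR}(T)}\,\max_i\|\rho_i(\Phi)\|.\qquad\square$$

### 2.2 Blocks and types

A *block hypergraph* consists of disjoint finite alphabets $X_1,\dots,X_d$ with union $X$, integer multiplicities $b_x\ge1$, and a set $E\subseteq\prod_iX_i$ of edges in which every letter occurs. We identify an edge $f$ with its indicator vector in $\mathbb R^X$ and put $\Omega=\operatorname{conv}E$. The *blow-up* $\mathcal H$ replaces each letter $x$ by $b_x$ vertices and each edge by a complete $d$-partite hypergraph.

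The *type* of a word counts its letters. An edge of $\mathcal H^{\times n}$ has a type $\nu=(\nu_1,\dots,\nu_d)\in n\Omega$. The number of vertices of type $\alpha$ on leg $i$ is $D(\alpha)=\binom n\alpha b^\alpha$. Uniformly over distributions $q$ on $X_i$ with entries bounded below, Stirling's formula gives
$$\binom n\alpha q^\alpha\lesssim n^{-(|X_i|-1)/2}e^{-c|\alpha-nq|^2/n}.\tag{2.3}$$
The two sides are comparable when $|\alpha-nq|=O(\sqrt n)$.

Orthogonal decompositions $V_i=\bigoplus_{x\in X_i}V_x$ split a tensor into nonzero blocks, $t=\sum_{f\in E}t_f$, and we put $b_x=\dim V_x$. For $z\in\mathbb C^X$, the *block-scalar* operator $e^z$ multiplies $V_x$ by $e^{z_x}$, and hence $t_f$ by $e^{z\cdot f}$. We use the convexity theorem for torus orbits; see [SDW26, Sec. 4].

**Lemma 2.2.** *As $\psi$ ranges over the unit tensors in the closure of $\{e^zt:z\in\mathbb R^X\}$, the point $\sum_f\|\psi_f\|^2f$ ranges over $\operatorname{conv}E$.*

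### 2.3 Semistability

Let a compact connected group $K$ act on a compact Kähler manifold by Kähler isometries, with moment map $\mathsf m$. A point is *semistable* if the closure of its $K^{\mathbb C}$-orbit meets $\mathsf m^{-1}(0)$. No integrality of the Kähler class is assumed.

**Theorem 2.3** ([GRS13, Sec. 7], [Sja95], [Woo09, Cor. 5.5.4]). *The semistable points form an open set. For each semistable point $x$ there are $g\in K^{\mathbb C}$ and $\xi\in\mathrm i\operatorname{Lie}K$ with $\lim_{s\to\infty}e^{-s\xi}gx\in\mathsf m^{-1}(0)$.*

The cited corollary provides a one-parameter subgroup whose limit can be translated into $\mathsf m^{-1}(0)$. The stabilizer of the translated point is the complexification of its stabilizer in $K$ [GRS13, Lem. 2.3]. Conjugating within it puts the generator in $\mathrm i\operatorname{Lie}K$, which gives the form above.

## 3 A growth formula for hypergraph powers

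### 3.1 The exponent

Fix a block hypergraph and a point $p\in\Omega$. Put
$$\sigma_x=p_x/b_x,\qquad H_j(p)=-\sum_{x\in X_j}p_x\log\sigma_x,\qquad h=\min_jH_j(p).$$
Leg $j$ is *tight* if $H_j(p)=h$. On the polyhedral cone $\mathcal C=\mathbb R_{\ge0}(\Omega-p)$ define, for $a\ge0$,
$$\ell_j(y)=-\sum_{x\in X_j,\;p_x>0}y_x\log\sigma_x,\qquad m_j(y)=\sum_{x\in X_j,\;p_x=0}y_x,\qquad L_j^a=\ell_j+a\,m_j.$$
Note that $m_j\ge0$ on $\mathcal C$. If $\tilde\sigma$ is obtained from $\sigma$ by replacing its zeros by $e^{-a}$, then
$$\tilde\sigma^{\nu_j}=\exp\bigl(-nH_j(p)-L^a_j(y)\bigr)\qquad\text{for }\nu=np+y.\tag{3.1}$$

Let $\Theta(a)$ be the polytope of distributions $\theta$ on the tight legs with $\sum_j\theta_jL_j^a\le0$ on $\mathcal C$. By Farkas' lemma, it is empty exactly when some $y\in\mathcal C$ has $L_j^a(y)>0$ on all tight legs. Call $p$ *stationary* if $\Theta(a)\neq\emptyset$ for all $a$. A maximizer of $\min_jH_j$ on $\Omega$ is stationary, because such a direction $y$ would increase all tight entropies. For the rest of this section, $p$ is stationary.

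The polytopes $\Theta(a)$ decrease with $a$. Their intersection $\Theta^*$ is the nonempty polytope of those $\theta\in\Theta(0)$ that vanish on every leg where $p$ has a zero entry. We use two sets of legs, $I\subseteq J$:

- $I$ is the union of the supports of the points of $\Theta^*$.
- $J$ is the union of the supports of the points of $\Theta(a)$ for $a\ge a_0$, where $a_0>0$ is so large that this set no longer changes.

Farkas' lemma gives a $y^*\in\mathcal C$ with $L_j^{a_0}(y^*)\ge0$ on $J$ and $L_j^{a_0}(y^*)>0$ on the other tight legs.

Define
$$\mathcal C_0=\{y\in\mathcal C:\ \ell_j(y)=m_j(y)=0\text{ for all }j\in J\}.$$
For $i\in I$, let $k_i$ be the codimension of $\operatorname{span}\{y_i:y\in\mathcal C_0\}$ in the space of vectors on $X_i$ with sum zero. Let $\pi_i(y)\in\mathbb R^{k_i}$ be the class of $y_i$ in the quotient. Finally, put
$$\kappa=\frac12\max_{\theta\in\Theta^*}\sum_{i\in I}\theta_ik_i.\tag{3.2}$$

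**Theorem 3.1.** *If $p$ is stationary, there are $\beta_1,\dots,\beta_d\ge0$ such that*
$$\tau(\mathcal H^{\times n})\asymp e^{nh}\varphi(n),\qquad\varphi(n)=n^{-\kappa}\prod_{r=1}^d(\log^{(r)}n)^{\beta_r}.$$

### 3.2 Balancing the legs

For $a\ge a_0$ and $s\in\mathbb R^J$, let
$$P_a(s)=\{y\in\mathcal C:\ L_j^a(y)\ge s_j\text{ for all }j\in J\}.$$
By Farkas' lemma, this polyhedron is nonempty exactly when $\theta\cdot s\le0$ for all $\theta\in\Theta(a)$. Its recession cone is then $\mathcal C_0$, as one sees by testing against a point of $\Theta(2a)$ with support $J$. If $a$ is a constant multiple of $\log n$ and $s=O(\log n)$, Cramer's rule gives
$$P_a(s)=\{y\in P_a(s):|y|\le(\log n)^{O(1)}\}+\mathcal C_0.\tag{3.3}$$

For $\theta\in\Theta^*$ put $\mathrm{gap}_\theta(s)=-\theta\cdot s$. These numbers control the size of $P_a(s)$.

**Lemma 3.2.** *Let $a,a'$ be fixed positive multiples of $\log n$, and let $C>0$. There are constants $B,c>0$ with the following property. Suppose that $|s|,|s'|\le C\log n$, that $R\ge1$, and that*
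$$\mathrm{gap}_\theta(s)\ge0,\qquad\mathrm{gap}_\theta(s')\ge B+\mathrm{gap}_\theta(s)/R\qquad(\theta\in\Theta^*).$$
*Then $P_{a'}(s')$ is nonempty and contains a translate of $(c/R)P_a(s)$.*

*Proof.* For large values of the parameter, the vertices of $\Theta(\cdot)$ are the values of finitely many rational functions $\theta(\cdot)$. Fix one of them. It is bounded, so $\theta(a)=\theta^*+O(1/a)$ for some $\theta^*\in\Theta^*$. With $G=\mathrm{gap}_{\theta^*}(s)$, both $\theta(2a)\cdot s$ and $\theta(a')\cdot s$ equal $-G+O(1)$. Likewise,
$$\theta(a')\cdot s'\le-B-G/R+O(1).$$
For large $B$ this shows that $P_{a'}(s')$ is nonempty.

Assume $P_a(s)\ne\emptyset$, and let $M_j$ be the maximum of $m_j$ on it, which is finite by (3.3). For $y\in P_a(s)$,
$$0\ge\sum_j\theta_j(2a)L_j^{2a}(y)\ge\theta(2a)\cdot s+a\sum_j\theta_j(2a)m_j(y).$$
Thus $a\,\theta_j(2a)M_j\le G+O(1)$ for each $j$. Since $\theta_j(\cdot)$ is rational, $\theta_j(a')\lesssim\theta_j(2a)$. Hence $a\,\theta(a')\cdot M\lesssim G+1$.

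Put $s''=s'-(c/R)(s-aM)$. For small $c$ and large $B$, every vertex satisfies
$$\theta(a')\cdot s''\le-B-G/R+O(1)+(c/R)\,O(G+1)\le0.$$
So there is a point $y'\in P_{a'}(s'')$. Each $y\in P_a(s)$ has $L_j^{a'}(y)\ge\ell_j(y)\ge s_j-aM_j$, and therefore $y'+(c/R)y\in P_{a'}(s')$. $\square$

A *threshold of depth $r$* is a vector $s=s(n)\in\mathbb R^J$ whose entries are fixed linear combinations of $\log^{(1)}n,\dots,\log^{(r)}n$, and whose least gap is zero for large $n$. For $i\in I$, let $N_i(s)$ be the largest size of a $1$-separated subset of
$$\pi_iP_{\log n}(s-B\mathbf 1).$$
By Lemma 3.2, its order of magnitude is the same for all large constants $B$. The lemma also shows, for thresholds $s,s'$ and $R\ge1$, that
$$1+\mathrm{gap}_\theta(s)\le R\,(1+\mathrm{gap}_\theta(s'))\text{ on }\Theta^*\quad\Longrightarrow\quad N_i(s)\lesssim R^{k_i}N_i(s').\tag{3.4}$$

The number $N_i(s)$ is comparable to the volume of the polytope $\pi_iP_{\log n}(s-B\mathbf 1)+[0,1]^{k_i}$. This polytope is defined over the field of rational functions in $\log^{(1)}n,\dots,\log^{(r)}n$, ordered by eventual sign. Triangulating it shows that its volume lies in that field. Hence $N_i(s)$ is comparable to a product of integer powers of these $r$ logarithms.

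**Lemma 3.3.** *There are a threshold $s$ and numbers $\beta_1,\dots,\beta_d\ge0$ such that $e^{s_i}n^{-k_i/2}N_i(s)\asymp\varphi(n)$ for every $i\in I$.*

*Proof.* We construct thresholds $s^r$ of depth $r$ that vanish on $J\setminus I$. Begin with $s_i^1=(k_i/2-\kappa)\log n$. Given $s^r$, let $\Theta_r$ be the face of $\Theta^*$ on which its gap vanishes, and let $\gamma_{ir}$ be the exponent of $\log^{(r)}n$ in $N_i(s^r)$. Set
$$\beta_r=\min_{\theta\in\Theta_r}\sum_{i\in I}\theta_i\gamma_{ir},\qquad s_i^{r+1}=s_i^r+(\beta_r-\gamma_{ir})\log^{(r+1)}n.\tag{3.5}$$

At a vertex of $\Theta^*$ outside $\Theta_r$, the old gap is $\gtrsim\log^{(r)}n$, so it changes by a factor $1+o(1)$. On $\Theta_r$ the new gap is $(\sum_i\theta_i\gamma_{ir}-\beta_r)\log^{(r+1)}n$. Thus $s^{r+1}$ is a threshold and $\Theta_{r+1}$ is a nonempty face of $\Theta_r$. By (3.4),
$$N_i(s^r)\lesssim N_i(s^{r+1})\lesssim(\log^{(r+1)}n)^{k_i}N_i(s^r).$$
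Induction now gives $N_i(s^r)\asymp\prod_{q\le r}(\log^{(q)}n)^{\gamma_{iq}}$, with all $\gamma_{iq}\ge0$.

Since $\dim\Theta_1\le d-1$, we have $\Theta_{r+1}=\Theta_r$ for some $r\le d$. Then (3.4) gives $N_i(s^{r+1})\asymp N_i(s^r)$. Take $s=s^{r+1}$ and set the remaining exponents $\beta_q$ to zero. $\square$

From now on $s$ denotes this threshold.

### 3.3 A cover and a certificate

**Proposition 3.4.** *We have $\tau(\mathcal H^{\times n})\lesssim e^{nh}\varphi(n)$.*

*Proof.* Write types as $np+y$, and take $a=\log n$ in (3.1). Then $D(\nu_j)\tilde\sigma^{\nu_j}\le(1+O(1/n))^n$, so $D(\nu_j)\lesssim e^{nh+L_j^a(y)}$ for $j\in J$. For a large constant $C$ we can therefore afford to put in the cover all vertices on legs $j\in J$ with $L_j^a(y)<-C\log n$.

For an edge not yet covered, let $u=\max_{i\in I}(s_i-\ell_i(y))$. Then $u=O(\log n)$, and testing against a $\theta$ of zero gap shows that $u\ge0$. Cover the edge by its vertex on a leg attaining the maximum.

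Consider the edges assigned to leg $i$ with $R-1\le u<R$, where $R$ is a positive integer. They have $y\in P_a(s')$, where $s'=s-R\mathbf 1$ on $I$ and $s'=-C\log n$ on $J\setminus I$. Since $\mathrm{gap}_\theta(s')=\mathrm{gap}_\theta(s)+R$, Lemma 3.2 confines $\pi_i(y)$ to $O(R^{k_i}N_i(s))$ unit balls. By (2.3) and (3.1), each vertex type used has size
$$D(\nu_i)\lesssim e^{nh+s_i-R}\,n^{-(|X_i|-1)/2}e^{-c|y_i|^2/n}.$$
The last factor sums to $O(n^{(|X_i|-1-k_i)/2})$ over the types lying above one unit ball. By Lemma 3.3, these edges cost $O(R^{k_i}e^{-R}e^{nh}\varphi(n))$ vertices. Now sum over $R$ and $i$. $\square$

**Proposition 3.5.** *Fix $C>0$ and an integer $q_0\ge1$. For large $n$ divisible by $q_0$ there is a random edge type $\nu=np+y\in q_0\mathbb Z^X$, always satisfying $|y|=O(\sqrt n)$, such that:*

*(a) for $i\in I$ and every $\alpha$, $\ \Pr[\nu_i=\alpha]\lesssim D(\alpha)/(e^{nh}\varphi(n))$;*

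*(b) for $j\notin I$, always $\ nH_j(p)+L_j^{(\log n)/4}(y)\ge nh+C\log n$.*

*Proof.* Let $a=\frac14\log n$. Put $s'=C'\log n$ on $J\setminus I$ and $s'=s-B\mathbf 1$ on $I$, choosing first $C'$ and then $B$ large. By Lemma 3.2, for each $i\in I$ the polyhedron $P_a(s')$ contains $\gtrsim N_i(s)$ points whose images under $\pi_i$ are $1$-separated. By (3.3) we can take them of polylogarithmic norm. Let $y^i$ be uniform among these points.

Let $y^0$ be uniform in the part of $\mathcal C_0$ of norm at most $\sqrt n$. With all choices independent, set
$$y=y^0+\frac1{|I|}\sum_{i\in I}y^i+C''\sqrt n\,y^*\in P_a(s').$$
For large $C''$, every tight leg outside $J$ has $L_j^a(y)\ge L_j^{a_0}(y)\ge\sqrt n$. On legs that are not tight, the left side of (b) exceeds $nh$ by $\gtrsim n$. Thus (b) holds with $C'$ in place of $C$.

Fix $i\in I$ and a ball of bounded radius. Given the other $y^{i'}$, only $O(1)$ values of $y^i$ allow $y_i$ to lie in this ball, since $\pi_i(y^0)=0$. Using next the randomness of $y^0$, the probability that $y_i$ lies in the ball is
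$$\lesssim N_i(s)^{-1}n^{-(|X_i|-1-k_i)/2}.\tag{3.6}$$

For large $n$ we have $np+y\in n\Omega$. Write this point as a nonnegative combination of edges, and round the coefficients to multiples of $q_0$ with sum $n$. This moves $y$ by $O(1)$ and each $L_j^a(y)$ by $O(\log n)$, with constants independent of $C'$. So (b) holds if $C'$ is large, and (3.6) bounds $\Pr[\nu_i=\alpha]$. Every type that occurs has
$$D(\nu_i)\gtrsim e^{nh+s_i}n^{-(|X_i|-1)/2}$$
by (2.3) and (3.1). Lemma 3.3 now gives (a). $\square$

*Proof of Theorem 3.1.* The upper bound is Proposition 3.4. For the lower bound, draw $\nu$ from Proposition 3.5 with $q_0=1$, and then draw a uniform edge of type $\nu$. A given vertex of type $\alpha$ on leg $i$ lies on this edge with probability $\Pr[\nu_i=\alpha]/D(\alpha)$.

For $i\in I$ this is $\lesssim1/(e^{nh}\varphi(n))$ by (a). For the other legs the same bound follows from (b) with large $C$, because Stirling's formula gives
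$$\log D(\nu_j)\ge nH_j(p)+L_j^{(\log n)/4}(y)-|X|\log(n+1)-O(1)$$
when $|y|=O(\sqrt n)$. A cover meets the random edge with probability one, so its size is $\gtrsim e^{nh}\varphi(n)$. $\square$

### 3.4 The range of the exponents

**Proposition 3.6.** *Either $\varphi=1$ and $e^h=\sum_{x\in X_i}b_x$ for some $i$, or $\frac12\le\kappa\le\frac{d-1}2$. If $d=3$, all $\beta_r$ vanish.*

*Proof.* Let $\mathcal L$ be the lineality space of $\mathcal C$. Every $m_j$ vanishes on it. It contains the differences of the edges used in any convex representation of $p$. For $i\in I$ these edges use all letters of $X_i$, so $\mathcal L$ projects onto the sum-zero vectors on $X_i$.

Let $\varrho$ be the rank of the forms $\ell_j|_{\mathcal L}$, $j\in J$. Then $k_i\le\varrho$. Each $\theta\in\Theta(a)$, $a\ge a_0$, is a linear relation among these forms. Hence $\varrho\le|J|-1$ and $\kappa\le(d-1)/2$.

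Call leg $j$ *flat* if $\ell_j=m_j=0$ on $\mathcal C$. If all legs of $J$ are flat, then $\mathcal C_0=\mathcal C$, all $k_i$ vanish, and $\varphi=1$. In this case $\sigma$ is constant on $X_i$ for $i\in I$, which gives the formula for $e^h$. Otherwise, delete the flat legs from a point of $\Theta(a)$ with support $J$, renormalize, and let $a\to\infty$ along a subsequence. The limit lies in $\Theta^*$ and is supported on non-flat legs. These have $k_i\ge1$, so $\kappa\ge\frac12$.

For $d=3$ it suffices, by (3.5), to show that $N_i(s^1)\asymp1$ for all $i\in I$. This holds in each of three situations:

1. $k_i=0$.
2. $I=J$ and all gaps of $s^1$ vanish. Then $N_i(s^1)\asymp N_i(0)$, which does not depend on $n$.
3. $k_i=1$, leg $i$ is not flat, and $\theta_i>0$ for some $\theta$ of zero gap. Then $\pi_i$ is a multiple of $\ell_i$, which ranges over an interval of bounded length.

If $\varrho=0$, we are in situation 1. If $\varrho=2$, then $\Theta(a)$ is a fixed point and we are in situation 2. If $\varrho=1$ and no leg of $I$ is flat, all $k_i$ equal $1$ and we are in situation 3.

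In the remaining case, $\varrho=1$ and some leg of $I$, say leg 1, is flat. Then legs 2 and 3 lie in $J$ and their forms are nonzero on $\mathcal L$. So $\Theta(a)$ is the segment from $(1,0,0)$ to a fixed point with support $\{2,3\}$. Thus $I=J$ and $k_2=k_3=1$. Situation 2 applies if $k_1=1$, and situations 1 and 3 apply if $k_1=0$. $\square$

## 4 A normal form at a point of the entanglement polytope

Let $\mathfrak{gl}$ be the Lie algebra of $\mathrm{GL}$. For a tensor $t_0$ put $\mathcal N=(\mathfrak{gl}\cdot t_0)^\perp$. Equivalently,
$$v\in\mathcal N\iff v_{(i)}(t_0)_{(i)}^\dagger=0\text{ for all }i.\tag{4.1}$$

**Proposition 4.1.** *Let $t\ne0$ and $q\in\Delta(t)$. After replacing $t$ by a tensor in its orbit, there are an orthogonal block decomposition $t=\sum_{f\in E}t_f$ and a vector $\xi\in\mathbb R^X$ with $\xi\cdot f\ge0$ on $E$, such that $t_0=\sum_{\xi\cdot f=0}t_f$ is a unit tensor with the following properties.*

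*(N1) Each $\rho_i(t_0)$ is block-scalar and has spectrum $q_i$.*

*(N2) $t-t_0\in\mathcal N$.*

*(N3) Suppose $\rho_i(t_0)$ is invertible. If a tuple of unitaries fixes $t_0$ and is block-scalar on the legs other than $i$, then it is block-scalar on leg $i$.*

*Proof.* We use the shifting trick. Let $\mathcal O$ be the orbit of $-\operatorname{diag}q$ under unitary conjugation, with its standard Kähler structure. The moment map of $\mathbb P(V_1\otimes\dots\otimes V_d)\times\mathcal O$ sends $([w],A)$ to $(\rho_i(w)+A_i)_i$, for $\|w\|=1$. Since $q\in\Delta(t)$, it has a zero whose first component lies in the orbit closure of $[t]$. By openness, some semistable point has its first component in the orbit itself.

Apply Theorem 2.3 to this point. After moving $t$ in its orbit, we obtain a Hermitian tuple $\xi$ such that $[e^{-s\xi}t]$ converges to a point $[t_0]$ with marginal spectra $q$. Rescale $t$ and add a scalar to $\xi_1$. Then $t_0$ is a unit tensor, $\xi t_0=0$, and $t-t_0$ has only positive $\xi$-weights.

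Both $\mathfrak{gl}\cdot t_0$ and $\mathcal N$ are graded by $\xi$-weight. Treat the finitely many positive weights $w$ of the tensor space in increasing order. The weight-$w$ component of $t$ has the form $Yt_0+v$, where $Y\in\mathfrak{gl}$ has weight $w$ and $v\in\mathcal N$. Replacing $t$ by $e^{-Y}t$ removes $Yt_0$ and changes no component of lower weight. This gives (N2).

In the group of unitary tuples fixing $t_0$, choose a maximal abelian subgroup $\mathcal A$ containing $e^{\mathrm i\mathbb R\xi}$. It commutes with the marginals of $t_0$. Take as blocks on leg $i$ the joint eigenspaces of $\mathcal A$ and $\rho_i(t_0)$. Then $\xi$ is block-scalar and (N1) holds.

Finally, let $u$ be as in (N3). Its commutator with any element of $\mathcal A$ fixes $t_0$ and acts on leg $i$ only. It is therefore trivial, since $\rho_i(t_0)$ is invertible. By maximality $u\in\mathcal A$, so $u$ is block-scalar. $\square$

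## 5 A lower bound for the slice rank of tensor powers

Let $t$ be *concise*, meaning that each $t_{(i)}$ has full row rank, and in the form of Proposition 4.1. Its blocks define a block hypergraph. Put
$$E_0=\{f\in E:\xi\cdot f=0\},\qquad p=\sum_{f\in E_0}\|t_f\|^2f.$$
In the notation of Section 3, the marginal $\sigma_i=\rho_i(t_0)$ acts on $V_x$ as $\sigma_x$, and $H_i(p)=H(q_i)$.

Let $q_0$ be a positive common multiple of the nonzero minors of the matrix with columns $f\in E$. Fix $C_0>0$, and call $\nu$ *central* if
$$\nu\in n\Omega\cap q_0\mathbb Z^X,\qquad\|\nu-np\|_\infty\le C_0\sqrt n.$$
All estimates below are uniform over central $\nu$. Let $\Pi_\nu=\bigotimes_i\Pi_{\nu_i}$ be the projection onto type $\nu$, and let $T_\nu$ be $\Pi_\nu t^{\otimes n}$ normalized to unit length. The next lemma shows in particular that $T_\nu$ is defined.

### 5.1 Rescaling towards a type

For $\mu\in\mathbb R_{\ge0}^E$ put
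$$W(\mu)=\max_F\prod_{f\in F}\sqrt{1+\mu_f},$$
where $F\subseteq E$ ranges over linearly independent sets.

**Lemma 5.1.** *For every central $\nu$ there is a unit tensor $\psi=e^zt$, $z\in\mathbb R^X$, with the following properties, where $\mu_f=n\|\psi_f\|^2$.*

*(a) $\psi=e^{z'}(t_0+v)$ with $z'\in\mathbb R^X$, $|z'|=O(n^{-1/2})$, $v\in\mathcal N$ and $\|v\|=O(n^{-1/4})$. Consequently $\rho_j(\psi)=\sigma_j+O(n^{-1/2})$ for all $j$.*

*(b) $\|\Pi_\nu\psi^{\otimes n}\|^2\gtrsim\sqrt n/W(\mu)$.*

Note that $\Pi_\nu\psi^{\otimes n}$ is then a positive multiple of $T_\nu$.

*Proof.* By Lemma 2.2, choose $z$ with $|\sum_f\mu_ff-\nu|\le\varepsilon$, for a small constant $\varepsilon$ fixed below.

(a) Pairing with $\xi$ gives $\sum_{f\notin E_0}\mu_f=O(\sqrt n)$. Write $z=z'+z''$ with $z'\in\operatorname{span}E_0$ and $z''\perp E_0$. On $\operatorname{span}E_0$, the map
$$z'\mapsto\sum_{f\in E_0}\|t_f\|^2e^{2z'\cdot f}f$$
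is the gradient of a function with positive definite Hessian. It is therefore an injective local diffeomorphism. Its value is $p$ at $0$ and $p+O(n^{-1/2})$ at our $z'$, so $|z'|=O(n^{-1/2})$.

The Hermitian operator $e^{z''}$ fixes $t_0$, so it preserves $\mathfrak{gl}\cdot t_0$ and hence $\mathcal N$. Take $v=e^{z''}(t-t_0)$. Then $\|v\|^2\lesssim\sum_{f\notin E_0}\mu_f/n$. The claim about marginals follows from (4.1).

(b) We first write $\nu$ as an integer combination of edges with coefficients close to $\mu$. Let $E'=\{f:\mu_f\ge\varepsilon\}$. The integer vector
$$w=\nu/q_0-\sum_f\lfloor\mu_f/q_0\rfloor f$$
is bounded and lies within $O(\varepsilon)$ of the cone generated by $E'$. There are finitely many possibilities for $w$ and $E'$, so for small $\varepsilon$ it lies in that cone. By Carathéodory's theorem and Cramer's rule, $q_0w$ is a combination of $E'$ with bounded nonnegative integer coefficients. Hence $\nu=\sum_fM_ff$ for nonnegative integers $M_f=\mu_f+O(1)$ that vanish outside $E'$.

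Let $\mathcal B=\prod_f\{0,\dots,\lfloor\sqrt{M_f}\rfloor\}$, and choose a basis $F\subseteq E$ of $\operatorname{span}E$ attaining $W(\mu)$. By the exchange property, the expansion of an edge $f$ in $F$ involves only edges $f'$ with $\mu_{f'}\ge\mu_f$. For $k\in\mathcal B$, the $f'$-coordinate of $\sum_fk_ff$ is thus $O(\sqrt{1+\mu_{f'}})$, and it lies in $q_0^{-1}\mathbb Z$. So this sum takes $O(W(\mu))$ values. Taking differences within a largest fiber gives $\gtrsim|\mathcal B|/W(\mu)$ integer vectors $k$ with
$$\sum_fk_ff=0,\qquad|k_f|\le\sqrt{M_f}.$$

Let $Z_f$ be independent Poisson variables with means $\mu_f$. For each such $k$, Stirling's formula gives $\Pr[Z=M+k]\gtrsim1/|\mathcal B|$. Here we use that $M_f+k_f=0$ whenever $\mu_f<\varepsilon$. Hence $\Pr[\sum_fZ_ff=\nu]\gtrsim1/W(\mu)$. Finally, $\|\Pi_\nu\psi^{\otimes n}\|^2$ equals this probability divided by $\Pr[\sum_fZ_f=n]\asymp n^{-1/2}$. $\square$

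### 5.2 Flat marginals and decaying cross terms

The next estimate is the core of the proof. For $\nu=\nu'$ it says that the marginal of $T_\nu$ has, up to a constant, the norm of a maximally mixed state.

**Proposition 5.2.** *Suppose $\sigma_i$ is invertible. Let $\nu,\nu'$ be central and equal on all legs other than $i$, and put $\alpha=\nu_i$, $\alpha'=\nu_i'$. Then*
$$\bigl\|(T_\nu)_{(i)}(T_{\nu'})_{(i)}^\dagger\bigr\|^2\lesssim\frac{e^{-c|\alpha-\alpha'|}}{\sqrt{D(\alpha)D(\alpha')}}.$$

*Proof.* Take $\psi,\mu,v$ for $\nu$ and $\psi',\mu',v'$ for $\nu'$ from Lemma 5.1. Write a point of the torus $(\mathbb R/2\pi\mathbb Z)^X$ as $\zeta=(\eta,\omega)$, with $\eta$ on leg $i$ and $\omega$ on the other legs. Integrals refer to Haar probability measure. Put
$$A=(e^{\mathrm i\omega}\psi)_{(i)},\qquad A'=\psi'_{(i)},\qquad M_\omega=AA'^\dagger,\qquad\delta=\delta(\omega)=\min_\eta\|e^{\mathrm i(\eta,\omega)}\psi-\psi'\|.$$
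Fourier inversion on the other legs gives
$$(\Pi_\nu\psi^{\otimes n})_{(i)}(\Pi_{\nu'}\psi'^{\otimes n})_{(i)}^\dagger=\int e^{-\mathrm i\omega\cdot\nu}\,\Pi_\alpha M_\omega^{\otimes n}\Pi_{\alpha'}\,d\omega.\tag{5.1}$$

For $x,x'\in X_i$, let $w_{xx'}$ be the squared norm of the $(x,x')$ block of $\sigma_i^{-1/4}M_\omega\sigma_i^{-1/4}$. At the minimizing $\eta$ we have $e^{\mathrm i\eta}M_\omega=\sigma_i+O(\delta+n^{-1/2})$. Hence
$$w_{xx}=p_x+O(\delta+n^{-1/2}),\qquad\sum_{x\ne x'}w_{xx'}\lesssim\delta^2+1/n.\tag{5.2}$$

*Step 1: decay on one copy.* We claim that
$$\sum_{x,x'}w_{xx'}\le1+O(1/n)-c\,\delta^2.\tag{5.3}$$
Let $G=A^\dagger\sigma_i^{-1/2}A$ and $G'=A'^\dagger\sigma_i^{-1/2}A'$. The difference $AA^\dagger-\sigma_i$ is traceless and $O(n^{-1/2})$, so $\|G\|^2=1+O(1/n)$. The same holds for $G'$. Therefore
$$\sum_{x,x'}w_{xx'}=\operatorname{tr}GG'=1+O(1/n)-\tfrac12\|G-G'\|^2.$$
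It remains to prove $\delta\lesssim\|G-G'\|+n^{-1/2}$.

Polar decomposition gives $G=|A|+O(n^{-1/2})$, where $|A|=(A^\dagger A)^{1/2}$, and likewise for $G'$. With $\|\cdot\|_1$ the trace norm and $U$ ranging over unitaries on $V_i$,
$$\min_U\|UA-A'\|^2=2-2\bigl\||A|\,|A'|\bigr\|_1\le2-2\operatorname{tr}|A|\,|A'|=\bigl\||A|-|A'|\bigr\|^2.$$
Thus some tuple $g=(U,e^{\mathrm i\omega})$ satisfies
$$\delta_1:=\|g\psi-\psi'\|\le\|G-G'\|+O(n^{-1/2}).$$
Since $\delta\le2$, we may assume that $\delta_1$ is below a small constant.

Consider the compact group of unitary tuples that are block-scalar off leg $i$, and the stabilizer $S$ of $t_0$ in it. As $gt_0$ is close to $t_0$, we can write $g=e^Yu$ with $u\in S$ and with $Y$ small and orthogonal to $\operatorname{Lie}S$. Then $\|Yt_0\|\gtrsim\|Y\|$, and Lemma 5.1(a) gives
$$g\psi-\psi'=Yt_0+(uv-v')+O\bigl(\|Y\|^2+\|Y\|n^{-1/4}+n^{-1/2}\bigr).$$
The term $uv-v'$ lies in $\mathcal N$, so it is orthogonal to $Yt_0$. It follows that $\|Y\|\lesssim\delta_1+n^{-1/2}$. By (N3), $u_i$ is block-scalar. Replacing $U$ by $u_i$ moves $g\psi$ by $O(\|Y\|)$, so $\delta\lesssim\delta_1+n^{-1/2}$. This proves (5.3).

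*Step 2: passing to $n$ copies.* Summing over words $\mathbf x,\mathbf x'$ of types $\alpha,\alpha'$, we have
$$\|\Pi_\alpha M_\omega^{\otimes n}\Pi_{\alpha'}\|^2=\sqrt{\sigma^\alpha\sigma^{\alpha'}}\sum_{\mathbf x,\mathbf x'}\prod_{l=1}^nw_{x_lx'_l}.$$
Such words differ in at least $\frac12\|\alpha-\alpha'\|_1$ places. Multiply the off-diagonal $w_{xx'}$ by a constant slightly larger than $1$. By (5.2) and (5.3), the new weights have total $\Sigma\le1+O(1/n)-c\delta^2$. The sum over words is then at most
$$e^{-c|\alpha-\alpha'|}\,\Sigma^n\,\Pr[\mathbf x\text{ has type }\alpha],$$
where the pairs $(x_l,x_l')$ are drawn independently from the normalized new weights.

If $\delta$ is below a small constant, (5.2) and (2.3) bound this probability by $O(n^{-(|X_i|-1)/2})$. Otherwise $\Sigma^{n/2}$ obeys that bound. Also $\sigma^\alpha\lesssim n^{-(|X_i|-1)/2}/D(\alpha)$ by (2.3). In both cases,
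$$\|\Pi_\alpha M_\omega^{\otimes n}\Pi_{\alpha'}\|\lesssim\frac{e^{-c|\alpha-\alpha'|}}{(D(\alpha)D(\alpha'))^{1/4}}\;n^{-(|X_i|-1)/2}\,e^{-cn\delta(\omega)^2}.\tag{5.4}$$

*Step 3: integration.* The phases $\eta$ within $n^{-1/2}$ of a minimizer have measure $\asymp n^{-|X_i|/2}$. On this set, $n\|e^{\mathrm i\zeta}\psi-\psi'\|^2\le2n\delta^2+O(1)$. Since $\psi_f$ and $\psi_f'$ are positive multiples of $t_f$,
$$n\|e^{\mathrm i\zeta}\psi-\psi'\|^2=\sum_f\Bigl|e^{\mathrm i\zeta\cdot f}\sqrt{\mu_f}-\sqrt{\mu_f'}\Bigr|^2\ge\frac14\sum_f\max(\mu_f,\mu'_f)\,|e^{\mathrm i\zeta\cdot f}-1|^2.$$
For linearly independent edges $f$, the phases $\zeta\cdot f$ are independent and uniform. Keeping only the terms from such a set of edges, we obtain
$$n^{-|X_i|/2}\int e^{-cn\delta(\omega)^2}d\omega\lesssim\int e^{-cn\|e^{\mathrm i\zeta}\psi-\psi'\|^2/2}\,d\zeta\lesssim\frac1{\max(W(\mu),W(\mu'))}.$$
With (5.4), this bounds the norm of (5.1) by a constant times
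$$\frac{e^{-c|\alpha-\alpha'|}}{(D(\alpha)D(\alpha'))^{1/4}}\cdot\frac{\sqrt n}{\sqrt{W(\mu)W(\mu')}}.$$
By Lemma 5.1(b), the second factor is $\lesssim\|\Pi_\nu\psi^{\otimes n}\|\,\|\Pi_{\nu'}\psi'^{\otimes n}\|$. Normalizing completes the proof. $\square$

On legs outside $I$ the marginal $\sigma_j$ may be singular. There we can afford a polynomial loss.

**Lemma 5.3.** *For every leg $j$ and every central $\nu=np+y$,*
$$\|\rho_j(T_\nu)\|^2\lesssim n^{|X|}\exp\bigl(-nH_j(p)-L_j^{(\log n)/4}(y)\bigr).$$

*Proof.* Take $\psi$ from Lemma 5.1. Let $K$ project onto $\ker\sigma_j$, and put $\tilde\sigma=\sigma_j+n^{-1/4}K$ and $\epsilon=\|K\psi\|^2$. Lemma 5.1(a) and (4.1) give $\|K\rho_j(\psi)\|^2\lesssim\epsilon n^{-1/2}$.

In $\|\tilde\sigma^{-1/4}\rho_j(\psi)\tilde\sigma^{-1/4}\|^2$, the rows and columns in the kernel therefore contribute $O(\epsilon n^{-1/4})$. The remaining block contributes $1-2\epsilon+O(1/n)$. The total is at most $1+O(1/n)$, and so
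$$\|\Pi_{\nu_j}\rho_j(\psi)^{\otimes n}\Pi_{\nu_j}\|^2\lesssim\tilde\sigma^{\nu_j}.$$
By Lemma 5.1(b), $\rho_j(T_\nu)$ is at most $O(n^{|X|/2})\,\Pi_{\nu_j}\rho_j(\psi)^{\otimes n}\Pi_{\nu_j}$ in the positive semidefinite order. Now apply (3.1). $\square$

### 5.3 Proof of Theorems 1.1 and 1.2

Discarding unused dimensions, we may assume that $t$ is concise. Choose $q\in\Delta(t)$ attaining (2.1) and apply Proposition 4.1. Then $e^h=\widetilde{\mathrm{SR}}(t)$.

*The point $p$ is stationary.* Otherwise there are $a$ and $y\in\mathcal C$ with $L_j^a(y)>0$ on all tight legs. For $n$ divisible by $q_0$, round $np+\sqrt n\,y$ to a central type as in Proposition 3.5. Lemmas 5.3 and 2.1 then give $\mathrm{SR}(t^{\otimes n})\ge e^{nh+c\sqrt n}$, contradicting (2.2). So the results of Section 3 apply.

*A state with the marginals of the certificate.* Let $q_0$ divide $n$. Take the random type of Proposition 3.5, with $C$ large in terms of $|X|$, and choose $C_0$ so that all its values are central. Let $Q_j$ be the distribution of its $j$-th component.

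Restrict each leg $j$ of $t^{\otimes n}$ to the types in the support of $Q_j$. Every nonzero type component of the restricted tensor is central. Apply Lemma 2.2 to this tensor, with types as letters. We obtain a unit tensor
$$\Phi=\sum_\nu c_\nu T_\nu,\qquad c_\nu\ge0,$$
which is a limit of restrictions of $t^{\otimes n}$, and for which the distribution $(c_\nu^2)$ has marginals $Q_j$.

*Legs in $I$.* Write $\nu=(\alpha,\chi)$, where $\chi$ collects the legs other than $i$. The $(\alpha,\alpha')$ block of $\rho_i(\Phi)$ is
$$\sum_\chi c_{\alpha\chi}c_{\alpha'\chi}\,(T_{\alpha\chi})_{(i)}(T_{\alpha'\chi})_{(i)}^\dagger.$$
Apply Proposition 5.2 and Cauchy–Schwarz, then the arithmetic-geometric mean inequality, and finally Proposition 3.5(a):
$$\|\rho_i(\Phi)\|^2\lesssim\sum_{\alpha,\alpha'}\frac{Q_i(\alpha)Q_i(\alpha')}{\sqrt{D(\alpha)D(\alpha')}}\,e^{-c|\alpha-\alpha'|}\lesssim\sum_\alpha\frac{Q_i(\alpha)^2}{D(\alpha)}\lesssim\frac1{e^{nh}\varphi(n)}.$$

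*Legs outside $I$.* There are at most $(n+1)^{|X|}$ types, so
$$\rho_j(\Phi)\preceq(n+1)^{|X|}\sum_\nu c_\nu^2\rho_j(T_\nu).$$
The inequality in Proposition 3.5(b) depends only on $\nu_j$, so it holds for every term. Lemma 5.3 gives
$$\|\rho_j(\Phi)\|^2\lesssim n^{3|X|-C}e^{-nh}\lesssim\frac1{e^{nh}\varphi(n)}.$$

*Conclusion.* Lemma 2.1 yields $\mathrm{SR}(t^{\otimes n})\gtrsim e^{nh}\varphi(n)$ for $n$ divisible by $q_0$. The slice rank is nondecreasing in $n$, so this holds for all large $n$. In a basis adapted to the blocks, $\mathcal H_t$ is contained in the blow-up $\mathcal H$. By Proposition 3.4,
$$e^{nh}\varphi(n)\lesssim\mathrm{SR}(t^{\otimes n})\le\tau(\mathcal H_t^{\times n})\le\tau(\mathcal H^{\times n})\lesssim e^{nh}\varphi(n).$$
Enlarging the constant to cover small $n$ proves Theorem 1.1. The same chain and Proposition 3.6 prove Theorem 1.2. $\square$

## 6 Applications and examples

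### 6.1 Free tensors

A support is *free* if any two of its elements differ in at least two coordinates. For such tensors the given basis already satisfies Theorem 1.1. The argument is standard; compare [CVZ23, Der22].

Rounding a fractional vertex cover loses a factor of at most $d$. By linear programming duality, there is thus a distribution on the edges of $\mathcal H_t^{\times n}$ that gives each vertex probability at most $d/\tau(\mathcal H_t^{\times n})$. Lemma 2.2 realizes these probabilities on the diagonals of the marginals of a limit of rescalings of $t^{\otimes n}$. Powers of a free support are free, so those marginals are diagonal. Lemma 2.1 gives
$$\mathrm{SR}(t^{\otimes n})\ge d^{-2}\,\tau(\mathcal H_t^{\times n}).$$
We may therefore apply Theorem 3.1 directly to a free support.

### 6.2 An irrational exponent

*Proof of Theorem 1.3(a).* Write $e_{ijk}=e_i\otimes e_j\otimes e_k$, and consider the free tensor
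$$t=(e_{111}+e_{221})+(e_{132}+e_{233})+(e_{344}+e_{445}+e_{454}+e_{555}).$$
Take all multiplicities equal to $1$. Define $\gamma$, $w$ and $\vartheta$ by
$$\gamma=\frac w{1-w}=\frac{2\log3}{\log2}-2,\qquad\gamma=(2/3)^\vartheta\,(\sqrt2)^{1-\vartheta}.\tag{6.1}$$
Then $\vartheta=0.2521\ldots$

Give each of the first four terms probability $w/4$. Give the last four the probabilities $(1-w)(\frac13,\frac16,\frac16,\frac13)$. The marginals are
$$p_1=\left(\tfrac w2,\tfrac w2,\tfrac{1-w}3,\tfrac{1-w}3,\tfrac{1-w}3\right),\quad p_2=\left(\tfrac w4,\tfrac w4,\tfrac w2,\tfrac{1-w}2,\tfrac{1-w}2\right),\quad p_3=\left(\tfrac w2,\tfrac w4,\tfrac w4,\tfrac{1-w}2,\tfrac{1-w}2\right).$$
The first equation in (6.1) says that their entropies agree. The second says that $\sum_i\theta_i\log p_i(x_i)$ is constant on the support for $\theta=(\vartheta,\frac{1-\vartheta}2,\frac{1-\vartheta}2)$. Hence $p$ is stationary and $I=J=\{1,2,3\}$.

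All terms have positive probability, so $\mathcal C$ is a linear space. The form $\ell_1$ is a nonzero multiple of the mass moved into the third bracket. The form $\ell_2-\ell_3$ is a nonzero multiple of the difference between the masses moved into the first two brackets. Thus $\Theta^*=\{\theta\}$, and $\mathcal C_0$ consists of the changes that preserve the mass of each bracket.

Legs 2 and 3 distinguish all three brackets, while leg 1 does not distinguish the first two. So $(k_1,k_2,k_3)=(1,2,2)$, and (3.2) gives
$$\kappa=1-\vartheta/2=0.8739\ldots$$
If $\vartheta$ were rational, the second equation in (6.1) would make $\gamma$ algebraic. But $\log3/\log2$ is transcendental by the Gelfond–Schneider theorem. $\square$

### 6.3 Iterated logarithms

*Proof of Theorem 1.3(b).* We first build a block hypergraph with legs $(j,+)$ and $(j,-)$ for $1\le j\le r+1$. Its edges are indexed by $x\in\{+,-\}^{r+1}$. On leg $(j,\epsilon)$, the edge $x$ has the letter $(x_j,x_{j+1})$ if $j\le r$, and the letter $x_{r+1}$ if $j=r+1$. This letter has multiplicity $2$ if $x_j=\epsilon$ and $1$ otherwise. On the last pair of legs, double all multiplicities.

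Let $p$ come from the uniform distribution on edges. Every leg has $H_{(j,\pm)}(p)=\frac52\log2$. The cone $\mathcal C$ is a linear space, on which $\ell_{(j,\pm)}=\pm u_j$ for independent linear forms $u_1,\dots,u_{r+1}$. Thus $p$ is stationary, and $\Theta^*$ is the simplex whose $j$-th vertex is uniform on the $j$-th pair.

For $j\le r$ we have $k_{(j,\pm)}=2$ and may take $\pi_{(j,\pm)}=(u_j,u_{j+1})$. The last pair has $k=1$. So $\kappa=1$. If $G_j$ denotes the gap of a threshold $s$ at the $j$-th vertex, then
$$N_{(j,\pm)}(s)\asymp(1+G_j)(1+G_{j+1})\qquad(j\le r).$$

Now run the recursion (3.5). For $s^1$, the only nonzero gap is $G_{r+1}\asymp\log n$. Suppose inductively that $s^m$ has zero gap on the pairs $1,\dots,r+1-m$, and that $G_{r+2-l}\asymp\log^{(l)}n$ for $1\le l\le m$. Among the pairs of zero gap, the exponent of $\log^{(m)}n$ in $N$ is $1$ on pair $r+1-m$ and $0$ on the others.

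If $m<r$, then $\beta_m=0$ and pair $r+1-m$ acquires the gap $\log^{(m+1)}n$, which continues the induction. If $m=r$, only pair $1$ has zero gap, so $\beta_r=1$ and the recursion stops. Theorem 3.1 gives
$$\tau(\mathcal H^{\times n})\asymp(4\sqrt2)^n\,n^{-1}\log^{(r)}n.$$

Add one more leg, with a separate vertex for each edge of $\mathcal H$. This makes the hypergraph free. It does not change the cover number of any power, since each vertex on the new leg covers only one edge. Any tensor with this support has order $2r+3$ and, by Section 6.1, the required growth. $\square$

### 6.4 $G$-stable rank and geometric rank

The $G$-stable rank lies between $\frac2d\mathrm{SR}$ and $\mathrm{SR}$ [Der22]. For complex tensors of order three, the geometric rank is within an absolute constant factor of the slice rank [CM21]. Theorem 1.2 therefore also gives the order of growth of $\operatorname{rk}^G(t^{\otimes n})$ for every nonzero complex tensor of order $d\ge2$. For $d=3$ it gives
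$$\mathrm{GR}(t^{\otimes n})\asymp\widetilde{\mathrm{SR}}(t)^n\,n^{-\kappa},\qquad\kappa\in\{0\}\cup[\tfrac12,1].$$
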